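# The Step-Size Limit of Online Subspace Descent: Slow Subspace Motion Destabilizes Momentum on Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Subspace Descent runs an optimizer inside a rank-$k$ subspace that moves at every step. Liang et al. showed that, in continuous time, the Lyapunov function of a Hamiltonian optimizer survives any smooth motion of this subspace. We determine how far that guarantee extends to finite step sizes, with exact gradients.

On least squares with largest curvature $\ell$, momentum $0.9$ with learning rate $\eta$ is stable in a fixed subspace for $\eta\ell<38$. We show that for $2<\eta\ell<38$ it generically diverges when the subspace moves slowly. This holds for *every* Lipschitz rule that is driven by the normalized gradient and meets the non-degeneracy condition behind their convergence proof. The threshold $2$ is exact and does not depend on the momentum.

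We then consider all deterministic optimizers that see only projected gradients of $n\times m$ weights, with $n\ge k+m$. We characterize those that keep a Hamiltonian under arbitrary projections. If no projection sequence may raise the optimality gap above $B$ times its initial value, where $1\le B\le\kappa$, then the optimal number of steps to reduce the gap by a factor of four in a *fixed* subspace is $\Theta(\kappa/\sqrt B)$ at condition number $\kappa$. A Hamiltonian guarantee for arbitrary projections therefore excludes acceleration.

## 1 Introduction

Low-rank optimizers save memory by keeping their state in a subspace. GaLore [2] holds the subspace still for many steps and then replaces it. Online Subspace Descent [1] moves it a little at every step. This raises a concern, because momentum collected in earlier subspaces is spent in the current one. Liang et al. [1] settle the concern in continuous time. The projection cancels from the derivative of the Hamiltonian, and a non-degeneracy condition on the projection rule then gives convergence of bounded trajectories to stationary points.

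Their limit sends the learning rate to zero. The main benefit of momentum on deterministic problems is that it tolerates learning rates far above the gradient descent limit $2/\ell$, and full-batch training of neural networks uses this extra range [10]. One would expect the range to remain available when the subspace moves slowly enough.

We show that all of it is lost. On least squares, every slow non-degenerate rule makes momentum converge for $\eta\ell<2$ and diverge throughout the extra range, for generic spectra and starting points (Theorem 3). Nesterov's method with its textbook step $1/\ell$ diverges as soon as its momentum exceeds $1/2$. Re-expressing the momentum in each new basis does not help. Visiting the subspaces in rare jumps does restore convergence (Proposition 1).

No other optimizer that sees only projected gradients can keep both the guarantee and acceleration. When $n\ge k+m$, a moving projection on one isotropic quadratic can feed the optimizer any sequence of gradients. This gives a converse to the Hamiltonian argument (Theorem 7) and a tight tradeoff between robustness to projections and speed (Theorem 8).

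Known counterexamples for low-rank methods with momentum use gradient noise to select a bad subspace [3, 4]. Our divergence result needs no noise and holds for a whole class of rules at once. That class includes online PCA with a weak exploration term. It excludes plain online PCA, which is degenerate (Section 3.2).

## 2 Optimization Background

We minimize $L(W)$ over $W\in\mathbb R^{n\times m}$. Matrix norms are Frobenius norms unless stated otherwise, and $\ell$-smooth means that the gradient is $\ell$-Lipschitz. Let $G_t=\nabla L(W_t)$, and let $P_t\in\mathbb R^{n\times k}$ have orthonormal columns, with $1\le k<n$. Online Subspace Descent without weight decay is

$$
g_t=P_t^\top G_t,\qquad (u_t,S_{t+1})=\mathtt{Opt}(g_t,S_t),\qquad W_{t+1}=W_t-P_tu_t. \tag{1}
$$

The optimizer $\mathtt{Opt}$ is any deterministic map with a fixed initial state $S_0$. Its state may contain a clock and all past inputs.

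**Example (Momentum).** For $\beta\in(0,1)$ and $\nu\in[0,1)$, let $M_0=0$ and

$$
M_{t+1}=\beta M_t+(1-\beta)g_t,\qquad u_t=\eta\big(\nu g_t+(1-\nu)M_{t+1}\big). \tag{2}
$$

This is the family of [9]. The choice $\nu=0$ is the heavy-ball method used in [1]. The choice $\nu=1-\beta$ is Nesterov's method with gradient step $\eta(1-\beta)$. In Section 3 we also allow *transport*, in which $M_{t+1}$ is multiplied by $P_{t+1}^\top P_t$ after step $t$, as in [6].

**Hamiltonians.** Up to scaling, the example Hamiltonians in [1] have the form $L(W)+E(S)$, with $E\ge0$ vanishing at zero momentum. In discrete time, an $\ell$-smooth loss satisfies

$$
L(W_{t+1})\le L(W_t)-s_t,\qquad
s_t:=\langle g_t,u_t\rangle-\frac\ell2\|u_t\|^2=\frac{\|g_t\|^2-\|g_t-\ell u_t\|^2}{2\ell}. \tag{3}
$$

Equality holds for $Q(W):=\frac\ell2\|W\|^2$. The term $\frac\ell2\|u_t\|^2$ disappears in the continuous-time limit, and it drives everything below.

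## 3 Momentum in a Slowly Moving Subspace

Throughout this section the loss is that of a linear layer under least squares:

$$
L(W)=\tfrac12\operatorname{tr}\big((W-W^*)D(W-W^*)^\top\big),\qquad D\succ0 .
$$

Let $D$ have orthonormal eigenvectors $b_j$ and eigenvalues $h_j$, and put $\ell=\max_jh_j$. Since (2) is linear, each vector $w=(W-W^*)b_j$ follows (1)–(2) on the loss $\frac h2\|w\|^2$, with $h=h_j$ and the common sequence $P_t$. We call these vectors the *columns*.

### 3.1 Static and Lazy Subspace Descent

For one column, put $x_t=P_t^\top w_t$ and $z_t=(x_t,M_t)$. Then $u_t$ is a linear function of $z_t$, and

$$
z_{t+1}=Fz_t+(d_t,r_t),\qquad d_t=(P_{t+1}-P_t)^\top w_{t+1}. \tag{4}
$$

Here $F$ is the linear map $(x,M)\mapsto(x-u,\ \beta M+(1-\beta)hx)$. The term $r_t$ is zero without transport and is $O(\|P_{t+1}-P_t\|\,\|z_t\|)$ with it. The eigenvalues of $F$ are the roots of

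$$
(\lambda-1)(\lambda-\beta)+\eta h\big(\nu(\lambda-\beta)+(1-\nu)(1-\beta)\lambda\big).
$$

The constant term is less than $1$, so both roots lie in the open unit disc exactly when the polynomial is positive at $\pm1$. This means

$$
0<\eta h<\Lambda:=\frac{2(1+\beta)}{1-\beta+2\beta\nu}.
$$

We always have $\Lambda>2$, and $\Lambda=38$ for heavy ball with $\beta=0.9$. Rare changes of subspace preserve this range.

**Proposition 1.** *Let $\eta\ell<\Lambda$. Cycle through finitely many projections whose ranges together span $\mathbb R^n$, holding each for $T$ steps. For all large $T$, the loss converges to zero geometrically.*

*Proof.* As $T\to\infty$, the linear map for holding $P$ tends to $(w,M)\mapsto((I-PP^\top)w,0)$. The product of the matrices $I-PP^\top$ over a cycle has operator norm less than $1$, because a vector whose norm it preserves is orthogonal to every range. So the map for one cycle is a contraction when $T$ is large. ∎

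### 3.2 Online Subspace Descent

Now let the projection move at speed $\varepsilon$. The rule has a state $\xi=(P,\zeta)$ in a compact set $\mathcal X$, where $\zeta$ holds any auxiliary variables. Like the PCA objective of [1], it sees the normalized gradient $\tilde G=G/\|G\|$. The iterates satisfy

$$
\xi_t\in\mathcal X,\qquad \big\|\xi_{t+1}-\xi_t-\varepsilon\,\Gamma(\xi_t,\tilde G_t)\big\|\le C_0\varepsilon^2. \tag{5}
$$

The error term allows for re-orthonormalization. We write $\Gamma_P$ for the $P$-component of $\Gamma$.

**Assumption 2.** *The map $\Gamma$ is Lipschitz. For every fixed $\tilde G$ of unit norm, no solution of $\dot\xi=\Gamma(\xi,\tilde G)$ in $\mathcal X$ has $P(s)^\top\tilde G=0$ for all $s\ge0$.*

The second sentence is condition (ii) of the convergence theorem in [1], in the form that its LaSalle argument uses. It says that the rule does not stay blind to a constant gradient forever.

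**Example (Online PCA with exploration).** Let $R(\zeta)$ be a smooth loop in $SO(n)$ whose values have the same linear span as $SO(n)$. For $\alpha\ge0$ and any $\gamma>0$, take

$$
\dot\zeta=\gamma,\qquad \dot P=\alpha(I-PP^\top)\tilde G\tilde G^\top P+\gamma R'(\zeta)R(\zeta)^\top P .
$$

For orthonormal $P$, the first term is gradient descent on the PCA objective of [1]. It vanishes when $P^\top\tilde G=0$. A blind solution therefore has the form $R(\zeta)\bar P$ with $\bar P$ fixed. This forces $\tilde G^\top O\bar P=0$ for every $O\in SO(n)$, which is impossible. So Assumption 2 holds.

For $\gamma=0$, every blind $P$ is an equilibrium. Plain online PCA thus satisfies neither Assumption 2 nor condition (ii) of [1].

**Theorem 3.** *Run momentum (2), with or without transport, under a rule (5) that satisfies Assumption 2. Suppose that $\eta\ell<\Lambda$, that no $\eta h_j$ equals $2$, and that no column $(W_0-W^*)b_j$ lies in the range of $P_0$. There are constants $c,C,\varepsilon_0>0$, depending on the loss, optimizer, rule and starting point, such that for all $0<\varepsilon<\varepsilon_0$ and all $t$,*

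$$
L(W_t)\le Ce^{-c\varepsilon^2t}\quad\text{if }\eta\ell<2,\qquad\qquad
L(W_t)\ge ce^{c\varepsilon^2t}\quad\text{if }\eta\ell>2 .
$$

Nesterov's method with gradient step $1/\ell$ has $\eta\ell=1/(1-\beta)<\Lambda$, so it falls in the divergent case whenever $\beta>1/2$. Heavy ball with Polyak's tuning for condition number $\kappa$ has $\eta\ell=\sqrt\kappa<\Lambda$, so it does whenever $\kappa>4$.

For a periodic schedule, Proposition 1 and Theorem 3 give opposite outcomes on the same path at the same average speed. The case $\alpha=0$ above is an example. Traversing the path in a fixed, sufficiently fine set of jumps converges, while traversing it smoothly diverges.

The mechanism is as follows. Slow motion feeds a nearly constant input $d_t$ into (4). The momentum settles at the current gradient, so each update is a plain gradient step of size $\eta$. Such a step overshoots when $\eta h>2$. In a fixed subspace the next gradient would have the opposite sign, and momentum would damp the oscillation. Here the motion of the subspace restores the old sign before the optimizer sees the change.

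### 3.3 Proof of Theorem 3

The constants $c,C$ and those in $O(\cdot)$ do not depend on $t$ or $\varepsilon$.

**Lemma 4.** *Consider one column with $\eta h<\Lambda$ and with $w_0$ outside the range of $P_0$. Suppose $\|P_{t+1}-P_t\|=O(\varepsilon)$. For small $\varepsilon$ and $t_0=\lceil C\log(1/\varepsilon)\rceil$, where $C$ is a large enough constant, the following hold.*

*(a) We have $c\le\|w_t\|\le C$ for $t\le2t_0$. For $t\ge t_0$ we have $w_t\ne0$ and $\|z_t\|=O(\varepsilon\|w_t\|)$.*

*(b) Suppose also that for $t\ge t_0$ we have $P_{t+1}-P_t=\varepsilon V_t+O(\varepsilon^2)$, with $V_t=O(1)$ and $V_{t+1}-V_t=O(\varepsilon)$. Then for $t\ge2t_0$,*

$$
u_t=\varepsilon V_t^\top w_t+O(\varepsilon^2\|w_t\|),
$$
$$
\|w_{t+1}\|^2-\|w_t\|^2=\varepsilon^2\Big(1-\frac2{\eta h}\Big)\|V_t^\top w_t\|^2+O(\varepsilon^3\|w_t\|^2).
$$

*Proof.* (a) Choose a norm $|\cdot|$ in which $F$ is a contraction. By (4), there are $\rho<1$ and $C_1$ such that, for small $\varepsilon$,

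$$
|z_{t+1}|\le\rho|z_t|+C_1\varepsilon\|w_t\|,\qquad \|w_{t+1}-w_t\|=\|u_t\|\le C|z_t|. \tag{6}
$$

Choose $t_0$ so that $\rho^{t_0}\le\varepsilon$, and let $\bar w=\max_{t\le2t_0}\|w_t\|$. Then $|z_t|\le C\rho^t+C\varepsilon\bar w$ for $t\le2t_0$. Summing gives $\bar w\le C+C\varepsilon t_0\bar w$, so $\bar w\le C$.

The component $y_t=(I-P_tP_t^\top)w_t$ satisfies

$$
y_{t+1}-y_t=(P_tP_t^\top-P_{t+1}P_{t+1}^\top)w_{t+1}.
$$

Hence $\|w_t\|\ge\|y_t\|\ge\|y_0\|-C\varepsilon t_0\ge\|y_0\|/2$ for $t\le2t_0$.

It follows that $|z_{t_0}|\le K\varepsilon\|w_{t_0}\|$ for a constant $K$, which we take to be at least $2C_1/(1-\rho)$. If this inequality holds at time $t$, then (6) gives

$$
|z_{t+1}|\le\tfrac{1+\rho}2K\varepsilon\|w_t\|,\qquad \|w_{t+1}\|\ge(1-CK\varepsilon)\|w_t\|.
$$

So for small $\varepsilon$ it holds at time $t+1$ as well.

(b) Put $\bar d_t=\varepsilon V_t^\top w_t$. By (a), the quantities $d_t-\bar d_t$, $r_t$ and $\bar d_{t+1}-\bar d_t$ are all $O(\varepsilon^2\|w_t\|)$ for $t\ge t_0$. The fixed point of $z\mapsto Fz+(\bar d_t,0)$ is

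$$
\bar z_t=\big(\bar d_t/(\eta h),\ \bar d_t/\eta\big),
$$

and at this point $u=\bar d_t$. Therefore

$$
|z_{t+1}-\bar z_{t+1}|\le\rho|z_t-\bar z_t|+O(\varepsilon^2\|w_t\|).
$$

Divide by $\|w_{t+1}\|=(1+O(\varepsilon))\|w_t\|$. The ratio $|z_t-\bar z_t|/\|w_t\|$ is $O(\varepsilon)$ at time $t_0$, so it is $O(\varepsilon^2)$ from time $2t_0$ on. Thus $u_t$ and $x_t$ equal $\bar d_t$ and $\bar d_t/(\eta h)$ up to errors $O(\varepsilon^2\|w_t\|)$. Substitute these into the identity

$$
\|w_{t+1}\|^2-\|w_t\|^2=\|u_t\|^2-2\langle x_t,u_t\rangle. \qquad ∎
$$

*Proof of Theorem 3.* **Step 1: the lemma applies.** Since $\Gamma$ is bounded, Lemma 4(a) applies to all columns with a common $t_0$. For $t\ge t_0$ it gives $G_t\ne0$ and

$$
P_t^\top\tilde G_t=O(\varepsilon),\qquad \tilde G_{t+1}-\tilde G_t=O(\varepsilon). \tag{7}
$$

So $V_t=\Gamma_P(\xi_t,\tilde G_t)$ has increments $O(\varepsilon)$, and Lemma 4(b) applies. Put $t_1=2t_0$ and $a_t=\|V_t^\top\tilde G_t\|$. The formula for $u_t$ sharpens (7) to

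$$
\|\tilde G_{t+1}-\tilde G_t\|\le C\varepsilon a_t+C\varepsilon^2\qquad(t\ge t_1). \tag{8}
$$

**Step 2: non-degeneracy keeps $a_t$ large on average.** We claim that there is an integer $i$ such that, for all small $\varepsilon$, every window of $\lceil i/\varepsilon\rceil$ consecutive steps after $t_1$ has $\varepsilon\sum a_t^2\ge1/i$.

Suppose not. Then for each $i$ there is a run with speed $\varepsilon_i$, where $\varepsilon_i\to0$, and a window starting at some $\tau_i$ that violates the bound. Interpolate $(\xi_t,\tilde G_t)$ linearly in the time $s=\varepsilon_i(t-\tau_i)\in[0,i]$. These curves are bounded and uniformly Lipschitz, so a subsequence converges locally uniformly on $[0,\infty)$.

By (8) and Cauchy–Schwarz, the variation of $\tilde G$ on a fixed interval $[0,s]$ is at most $C\sqrt{(s+1)/i}+C\varepsilon_i(s+1)$. The limit of $\tilde G$ is therefore constant. By (5), the limit of $\xi$ solves $\dot\xi=\Gamma(\xi,\tilde G)$ in $\mathcal X$. By (7), it has $P(s)^\top\tilde G=0$ for all $s\ge0$. This contradicts Assumption 2 and proves the claim.

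Summing over windows gives

$$
\varepsilon^2\sum_{\tau=t_1}^{t-1}a_\tau^2\ge c\varepsilon^2t-C. \tag{9}
$$

**Step 3: growth and decay.** Split the columns into a group with $\eta h_j>2$ and a group with $\eta h_j<2$. Let $X_t^\pm$ be the sum of $\|w_t\|^2$ over each group. Let $(a_t^\pm)^2$ be the sum of $\|V_t^\top w_t\|^2$ over the group, divided by $X_t^\pm$. For each nonempty group and $t\ge t_1$, Lemma 4(b) gives

$$
\pm\log\frac{X^\pm_{t+1}}{X^\pm_t}\ge c\varepsilon^2(a_t^\pm)^2-C\varepsilon^3. \tag{10}
$$

Also,

$$
a_t^2\le C\,\frac{X_t^+(a_t^+)^2+X_t^-(a_t^-)^2}{X_t^++X_t^-}. \tag{11}
$$

If one group is empty, (9)–(11) prove the theorem for small $\varepsilon$. This includes the whole case $\eta\ell<2$.

Otherwise, add the two inequalities (10) and use (9) and (11). This yields $X_t^-/X_t^+\le Ce^{-c\varepsilon^2t}$. Since $a_t^-$ is bounded, (11) becomes $a_t^2\le C(a_t^+)^2+Ce^{-c\varepsilon^2t}$. Hence

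$$
\log\frac{X^+_{t+1}}{X^+_t}\ge c\varepsilon^2a_t^2-C\varepsilon^3-C\varepsilon^2e^{-c\varepsilon^2t}.
$$

The last terms sum to $O(1)$ over all $t$. So (9) gives $\log X_t^+\ge c\varepsilon^2t-C$. Times before $t_1$ are covered by Lemma 4(a). ∎

### 3.4 What If the Subspace Moves Erratically?

A projection driven by noisy gradients need not have a smooth velocity. In the plane, the effect of a prescribed erratic motion can be computed to leading order. Let $\chi_0=1,\chi_1,\dots$ be the iterates of the unprojected method (2) on $\frac h2x^2$.

**Proposition 5.** *Let $n=2$, $k=m=1$ and $\eta h<\Lambda$, with $w_0$ outside the range of $P_0$. Let $P_t$ rotate by the angle $\varepsilon\omega_t$ at step $t$, where $|\omega_t|\le1$. Suppose that $\omega_t\omega_{t-j}$ has a time average $c_j$ for each $j\ge0$. For small $\varepsilon$, the upper and lower limits of $t^{-1}\log L(W_t)$ are both*

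$$
-\varepsilon^2\Big(c_0+2\sum_{j\ge1}\chi_jc_j\Big)+O(\varepsilon^4).
$$

*Proof.* Let $y_t$ now be the signed coordinate of $w_t$ along the rotation of $P_t$ by $\pi/2$. Then

$$
x_{t+1}=\cos(\varepsilon\omega_t)(x_t-u_t)+\sin(\varepsilon\omega_t)y_t,\qquad
y_{t+1}=\cos(\varepsilon\omega_t)y_t-\sin(\varepsilon\omega_t)(x_t-u_t).
$$

For $t\ge t_0$, Lemma 4(a) gives $z_t=O(\varepsilon|y_t|)$, so $y_{t+1}/y_t=1+O(\varepsilon^2)$. The transport factor is also $1+O(\varepsilon^2)$. Thus $\hat z_t=z_t/(\varepsilon y_t)$ obeys $\hat z_{t+1}=F\hat z_t+(\omega_t,0)+O(\varepsilon^2)$, which gives

$$
\frac{x_t-u_t}{\varepsilon y_t}=\sum_{j=1}^{t-t_0}\chi_j\omega_{t-j}+O(\varepsilon^2+\rho^{t-t_0}).
$$

Substituting into the recursion for $y_t$,

$$
\log\frac{y_{t+1}^2}{y_t^2}=-\varepsilon^2\Big(\omega_t^2+2\sum_{j=1}^{t-t_0}\chi_j\omega_t\omega_{t-j}\Big)+O(\varepsilon^4+\varepsilon^2\rho^{t-t_0}).
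$$

Average over $t$, using that $\chi_j$ decays geometrically. ∎

**Example (Momentum-filtered noise).** Let $\omega_t$ be an exponential moving average of independent random signs, with parameter $q\in(0,1)$. Then $c_j=c_0q^j$ almost surely. For heavy ball, taking generating functions in (2) gives

$$
\sum_{j\ge0}\chi_jq^j=\Big(1-q+\frac{q\,\eta h(1-\beta)}{1-\beta q}\Big)^{-1}.
$$

The leading term in Proposition 5 is positive exactly when

$$
\eta h>\frac{(1+q)(1-\beta q)}{q(1-\beta)}.
$$

This threshold tends to $2$ as $q\to1$. For $q=\beta=0.9$ it is about $4.01$, against $38$ in a fixed subspace.

## 4 Hamiltonian Descent at Finite Step Size: A Converse

We now allow any optimizer in (1). It sees only $g_t$, so there is no transport. We assume $n\ge k+m$, which includes vector problems with $n>k$. There are two results:

- Section 4.2 identifies the optimizers that keep a Hamiltonian under arbitrary projections.
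- Section 4.3 determines how fast an optimizer can be if it keeps even a weakened form of that guarantee.

### 4.1 One Quadratic Generates Every Gradient Sequence

**Lemma 6.** *Let $g_0,\dots,g_{T-1}\in\mathbb R^{k\times m}$ be arbitrary, and suppose that $\ell^2W_0^\top W_0\succ\sum_{t<T}g_t^\top g_t$. There are projections under which (1), run on $Q$, has exactly these projected gradients. Given $\delta>0$, we can also choose $W_0$ and the projections so that $\|P_t-P_0\|\le\delta$ for all $t<T$.*

*Proof.* Put $x_t=g_t/\ell$ and $\Sigma_t=W_t^\top W_t$. Assume inductively that $\Sigma_t\succ\sum_{t\le i<T}x_i^\top x_i$. Since $n\ge k+m$, there is an $n\times k$ matrix $Y_t$ with orthonormal columns and $Y_t^\top W_t=0$. Set

$$
P_t=W_t\Sigma_t^{-1}x_t^\top+Y_t\big(I-x_t\Sigma_t^{-1}x_t^\top\big)^{1/2}.
$$

The square root exists because $\Sigma_t\succ x_t^\top x_t$. We have $P_t^\top P_t=I$ and $P_t^\top\nabla Q(W_t)=g_t$. Moreover,

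$$
\Sigma_{t+1}=\Sigma_t-x_t^\top x_t+(x_t-u_t)^\top(x_t-u_t)\succeq\Sigma_t-x_t^\top x_t,
$$

which continues the induction.

For the last claim, take $W_0=RU$, where $U$ has orthonormal columns, and let $R\to\infty$. The outputs $u_t$ do not depend on $R$, so $W_t/R\to U$ for each $t\le T$. We can then choose all the $Y_t$ to tend to one fixed matrix, and all the $P_t$ tend to that matrix too. ∎

### 4.2 Which Optimizers Keep a Hamiltonian?

**Theorem 7.** *Let $n\ge k+m$. For a deterministic optimizer in (1), the following are equivalent.*

1. *There is a function $E\ge0$ on the reachable states, with $E(S_0)=0$, such that $L(W_t)+E(S_t)$ is non-increasing for every $\ell$-smooth loss, every $W_0$ and every projection sequence.*
2. *For some $\delta>0$, every run on $Q$ with $\|P_t-P_0\|\le\delta$ for all $t<T$ has $Q(W_T)\le Q(W_0)$.*
3. *Every finite input sequence satisfies $\sum_ts_t\ge0$.*

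*Proof.* Statement 1 implies 2, since $Q(W_T)\le Q(W_T)+E(S_T)\le Q(W_0)$. Statement 2 implies 3, by Lemma 6 and the equality case of (3).

Now assume 3. Following Willems [14], define $E(S)$ as the infimum of $\sum_ts_t$ over input sequences that lead from $S_0$ to $S$, including the empty sequence when $S=S_0$. Then $E\ge0$ and $E(S_0)=0$. Appending an input shows that $E(S_{t+1})\le E(S_t)+s_t$. Adding (3) gives statement 1. ∎

Thus the Hamiltonian method loses nothing. If it cannot certify an optimizer, then an almost constant projection raises the loss on an isotropic quadratic. In the next two examples $\sum_t s_t\to-\infty$ above the stated upper threshold, so the increase can be arbitrarily large.

**Example (Momentum).** The method (2) satisfies these conditions if and only if $\eta\ell\le2$.

For necessity, a constant input $g$ gives $s_t\to\eta(1-\eta\ell/2)\|g\|^2$. For sufficiency, (2) gives

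$$
\langle g_t,u_t\rangle-\frac{\|u_t\|^2}\eta\ge\eta(1-\nu)\langle g_t-M_{t+1},M_{t+1}\rangle
\ge\frac{\eta(1-\nu)\beta}{2(1-\beta)}\big(\|M_{t+1}\|^2-\|M_t\|^2\big),
$$

and the right side telescopes.

**Example (Adam).** Omit bias correction and let $u_t=\eta M_{t+1}/A_t$ entrywise. Here $A_t$ is the square root of the second moment plus the stabilizer $e>0$.

A small constant entry $g>0$ gives $u_t\to\eta g/(g+e)$. So $s_t$ has a negative limit if $g+e<\eta\ell/2$, and $\eta\ell\le2e$ is necessary.

For sufficiency, put $p=\beta_1\beta_2^{-1/4}$ and suppose $p<1$. This is the discrete analogue of the condition $a\ge b/4$ in [1]. Let $y_t=M_{t+1}/\sqrt{A_t}$ and $y_{-1}=0$. Since $A_t\ge\sqrt{\beta_2}A_{t-1}$, each entry satisfies

$$
g_tu_t\ge\frac{\eta\,(y_t^2-p|y_ty_{t-1}|)}{1-\beta_1},\qquad u_t^2\le\frac{\eta^2y_t^2}e .
$$

Summing shows that $\eta\ell\le2e(1-p)/(1-\beta_1)$ suffices. For $(\beta_1,\beta_2)=(0.9,0.999)$, the threshold for $\eta\ell$ lies between $1.995e$ and $2e$.

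### 4.3 How Much Acceleration Survives?

Say that an optimizer has *overshoot at most $B$* if

$$
L(W_t)-\inf L\le B\,\big(L(W_0)-\inf L\big)
$$

for every $\ell$-smooth loss bounded below, every $W_0$, every projection sequence and every $t$. A Hamiltonian as in Theorem 7 gives $B=1$.

We measure speed in a fixed subspace, so that no time is lost through a poor choice of projections. There, (1) is the iteration $X_{t+1}=X_t-u_t$ with $g_t=\nabla f(X_t)$, for a function $f$ on $\mathbb R^{k\times m}$. Let $\kappa=\ell/\mu$. The *reduction time* is the least $T$ such that, for every $\ell$-smooth and $\mu$-strongly convex $f$ and every $X_0$, some $t\le T$ has

$$
f(X_t)-\min f\le\tfrac14\big(f(X_0)-\min f\big).
$$

**Theorem 8.** *Let $n\ge k+m$ and $1\le B\le\kappa$. Every deterministic optimizer in (1) with overshoot at most $B$ has reduction time at least $\kappa/(6\sqrt B)$. This holds even if the overshoot bound is required only on $Q$. Some optimizer with overshoot at most $B$ has reduction time at most $50\kappa/\sqrt B$.*

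An optimizer with a Hamiltonian for arbitrary projections therefore needs order $\kappa$ steps, as gradient descent does. To reach Nesterov's order $\sqrt\kappa$, it must let some projection sequence multiply the gap by order $\kappa$.

*Proof.* **Lower bound.** Given inputs $g_t$, apply Lemma 6 with $\ell^2W_0^\top W_0=\sum g_t^\top g_t+\gamma I$. By the equality case of (3),

$$
2\ell Q(W_0)=\sum\|g_t\|^2+m\gamma,\qquad 2\ell Q(W_T)=\sum\|g_t-\ell u_t\|^2+m\gamma.
$$

Letting $\gamma\downarrow0$ gives $\sum\|g_t-\ell u_t\|^2\le B\sum\|g_t\|^2$. So on every input sequence,

$$
\Big(\sum\|u_t\|^2\Big)^{1/2}\le\frac{1+\sqrt B}\ell\Big(\sum\|g_t\|^2\Big)^{1/2}. \tag{12}
$$

Now run the optimizer in a fixed subspace on $f(X)=\frac\mu2\|X\|^2$, with $X_0\ne0$. Reducing the gap by four requires $\|X_t-X_0\|\ge\|X_0\|/2$. Let $\tau$ be the first time this happens. For $t<\tau$ we have $\|g_t\|\le\frac32\mu\|X_0\|$. Cauchy–Schwarz and (12) give

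$$
\tfrac12\|X_0\|\le\sum_{t<\tau}\|u_t\|\le\tau\,\frac{1+\sqrt B}\ell\cdot\tfrac32\mu\|X_0\|.
$$

Hence $\tau\ge\kappa/(3(1+\sqrt B))\ge\kappa/(6\sqrt B)$.

**The matching optimizer.** Put $\theta=B^{-1/2}$, $\beta=1-\theta$ and $N=\lceil24\kappa\theta\rceil$. The optimizer keeps track of $\sigma_t=\sum_{i<t}s_i$ and works in three phases.

1. It takes $N$ gradient steps $u_t=g_t/\ell$. Each has $s_t=\|g_t\|^2/(2\ell)\ge0$.
2. It attempts $N$ Nesterov steps, $v_{t+1}=\beta v_t-g_t/\ell$ and $u_t=g_t/\ell-\beta v_{t+1}$, starting from $v=0$. If a step would make $\sigma_{t+1}<-(B-1)\sigma_N$, it skips to phase 3 instead.
3. It takes gradient steps forever.

By (3), $L(W_t)\le L(W_0)-\sigma_t$. In particular, $\sigma_N\le L(W_0)-\inf L$. Since $\sigma_t\ge-(B-1)\sigma_N$ at all times, the overshoot is at most $B$.

**Phase 2 is completed in a fixed subspace.** Consider phase 2 without its test, and count time from its start. Put $x_t=X_t-\beta v_t$. Then $x_{t+1}=X_t-\nabla f(X_t)/\ell$ and $v_{t+1}=x_{t+1}-x_t$. Smoothness and convexity give the standard inequality [19]

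$$
f(x_{t+1})\le f(z)+\tfrac\ell2\big(\|X_t-z\|^2-\|x_{t+1}-z\|^2\big)\quad\text{for all }z. \tag{13}
$$

Write $\Delta_t=f(x_t)-\min f$, $J_t=\frac\ell2\|v_t\|^2$ and $J=\sum_{t=1}^NJ_t$. Taking $z=x_t$ gives

$$
\Delta_{t+1}+J_{t+1}\le\Delta_t+\beta^2J_t. \tag{14}
$$

Sum (14), and then use convexity and Cauchy–Schwarz:

$$
(1-\beta^2)J\le\Delta_0-\Delta_N\le\|\nabla f(x_0)\|\sqrt{2NJ/\ell}. \tag{15}
$$

Gradient steps of size $1/\ell$ do not increase the gradient norm of a convex $\ell$-smooth function. So phase 1 ends with $\sigma_N\ge N\|\nabla f(x_0)\|^2/(2\ell)$. With (15) and $2\beta/(1-\beta^2)\le1/\theta$, this gives

$$
\beta^2J\le\frac{4\beta^2}{(1-\beta^2)^2}\,\sigma_N\le B\sigma_N .
$$

By (3), each step of phase 2 has $s_t\ge-\beta^2J_{t+1}$. The running sum thus stays at least $\sigma_N-B\sigma_N$, and the test never stops the phase.

**Progress in phase 2.** Let $x^*$ minimize $f$, and put $e_t=x_t+(\beta/\theta)v_t-x^*$. Take $z=\beta x_t+\theta x^*$ in (13). Then $X_t-z=\theta e_t$ and $x_{t+1}-z=\theta e_{t+1}$, so

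$$
\Delta_{t+1}\le\beta\Delta_t+\tfrac{\ell\theta^2}2\big(\|e_t\|^2-\|e_{t+1}\|^2\big).
$$

Summing, and using $\|e_0\|^2\le2\Delta_0/\mu$, gives $\sum_{t=1}^N\Delta_t\le(1/\theta+\kappa\theta)\Delta_0$. Also $J\le\Delta_0/\theta$ by (15). The sequence $\Delta_t+J_t$ is non-increasing by (14), and $\kappa\theta^2\ge1$. Therefore

$$
\Delta_N+J_N\le3\kappa\theta\Delta_0/N\le\Delta_0/8 .
$$

Smoothness gives $f(X_N)-\min f\le2\Delta_N+\ell\|X_N-x_N\|^2\le2(\Delta_N+J_N)\le\Delta_0/4$. Phase 1 did not increase the gap, and the two phases together take $2N\le50\kappa/\sqrt B$ steps. ∎

## 5 Related Works

**Low-Rank Optimization.** The closest work is [1]. Its continuous-time results are consistent with ours, since its limit eventually has $\eta\ell<2$. He et al. [3] show that noise can defeat GaLore, and they prove convergence of deterministic GaLore with momentum for suitable hyperparameters. Xie et al. [4] give a stochastic counterexample for PowerSGD. Li and Lin [5] prove a rate for SOAP under arbitrary orthogonal changes of basis, with a full-size momentum and a small learning rate. LDAdam [6] combines transport with error feedback, and error feedback is outside our model. Luo et al. [7] track the gradient subspace by streaming PCA, while Thomas [8] reports that much of its apparent motion is sampling noise.

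**Fragility of Momentum.** Accelerated methods accumulate errors from inexact gradients [13]. Under small batches [11] and sparse stochastic updates [12], noise imposes a stability limit that momentum does not raise. Theorem 3 has a different cause, since its gradients are exact and its perturbation is smooth and arbitrarily slow. The classical stability theorem for slowly varying systems [20] does not apply here. The frozen iteration has eigenvalue $1$ in every direction outside the subspace.

**Passivity.** Condition 3 of Theorem 7 is a dissipation inequality. The function $E$ is Willems' required supply [14], and dissipativity is an established tool for analyzing momentum [17]. Converse passivity theorems [15] derive such inequalities from stability against all passive environments. The condition $\eta\ell\le2$ also has a counterpart in the damping needed to make a sampled spring passive [16]. Lemma 6 shows that one quadratic with a nearly constant projection is already a sufficient test environment. The second phase of the optimizer in Theorem 8 is Nesterov's method [18] with reduced momentum.

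## 6 Conclusion

For momentum, the Hamiltonian guarantee of Online Subspace Descent extends exactly to the gradient descent limit $\eta\ell=2$. On generic least-squares problems, every sufficiently slow rule satisfying Assumption 2 causes divergence throughout the additional range that a fixed subspace allows. For general deterministic optimizers that see only projected gradients, with $n\ge k+m$, tolerating overshoot $B\le\kappa$ improves the reduction time by a factor of order $\sqrt B$ and no more.

Three questions remain open here. (1) Does the instability occur when Adam updates the projection from minibatch gradients? Proposition 5 treats only a prescribed motion in the plane. (2) Can error feedback, or an optimizer that observes $P_t$, avoid the tradeoff of Theorem 8 with the same memory? (3) What replaces the threshold $2$ for Adam far from the minimizer, where its second moment adapts to the motion of the subspace?
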